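# DAFQuant: Provable Error Feedback at a Fixed Number of Bits per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to quantize a linear layer is to rotate its weights and then round them one at a time with error feedback, as in GPTQ and QuIP. The analysis is simple on an infinite grid. With only $2^b$ levels, feedback can push weights out of range, and the known guarantees lose polylogarithmic factors in the size of the layer. We remove these factors with DAFQuant (**D**ithered **A**daptive-**F**eedback **Quant**ization), which uses one randomized Hadamard transform and a codebook dithered in quantile space. For every $b\ge1$, every weight matrix $W$ and every Hessian $\Sigma$, it is unbiased and has expected layer error $O(4^{-b}\Lambda(\Sigma)\|W\|_F^2)$. The spectral quantity $\Lambda(\Sigma)$ never exceeds the one in QuIP's bound and can be smaller by a logarithmic factor. For large bit-width and effective rank, the leading constant can be made arbitrarily close to $\pi\sqrt3/2$, which is optimal for this format. We also show that on a uniform grid, after the same transform, every rounding algorithm loses a factor $\Omega(\log n)$ in dimension $n$.

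## 1 Introduction

Post-training quantization replaces the weights $W\in\mathbb R^{m\times n}$ of a linear layer by a matrix $\widehat W$ that can be stored with $b$ bits per entry. If the inputs to the layer have second moment matrix $\Sigma$, usually called the Hessian, the mean squared change in the output is
$$\mathrm{err}(\widehat W)=\operatorname{tr}\big((\widehat W-W)\,\Sigma\,(\widehat W-W)^\top\big).$$
Hessians are often close to low rank. A good quantizer should therefore steer its error into the directions where $\Sigma$ is small.

The usual tool is *error feedback*. GPTQ [FAHA23], which is equivalent to LDLQ [CCKD23], rounds one coordinate at a time and adjusts the remaining coordinates to compensate. It is commonly preceded by a randomized Hadamard transform $HD$, where $H$ is an orthogonal Hadamard matrix and $D$ is a diagonal matrix of independent random signs [TCS+24, AMC+24].

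However, the analysis of error feedback assumes that every adjusted weight lies near a grid point. On a finite grid this can fail, and the resulting clamping errors are themselves fed back. Chee, Cai, Kuleshov and De Sa [CCKD23] gave an example where clamped LDLQ is worse than plain rounding. For a modified algorithm with random rotations and constrained feedback, they proved
$$\mathrm{err}(\widehat W)\le \mathrm{polylog}(mn)\cdot4^{-b}\Big(\frac{\operatorname{tr}\Sigma^{1/2}}{n}\Big)^2\|W\|_F^2\tag{1}$$
with high probability. The logarithms come from controlling the largest rotated weight, the largest eigenvector entry and the largest feedback term. Offsetting them costs order $\log\log(mn)$ extra bits per weight. This leaves open whether the full benefit of error feedback is available at a bit-width that does not grow with the layer.

We show that it is. Our starting point is the idea behind DASHQuant [FIK+26], which concerns Euclidean error without feedback. A grid that is randomly shifted in quantile space gives a $b$-bit quantizer that is unbiased on the *whole real line*, with an error controlled by a smooth function of the input. Such a quantizer never clamps. A large input produces large noise, but the noise still has mean zero, and its size is known before rounding. DAFQuant responds by feeding that noise back more gently. The total feedback into each coordinate is then a martingale with small quadratic variation, and no union bound over coordinates is needed.

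### 1.1 Our results

We take $n$ to be a power of two. Each row of $W$ is stored as its norm together with $n$ indices of $b$ bits. The decoder shares a random seed with the encoder but does not know $\Sigma$. It looks up each index in the scalar codebook of its column, inverts $HD$, and rescales.

For a nonzero positive semidefinite $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define
$$\Lambda(\Sigma)=\frac1{n^2}\int_0^\infty\Big(\sum_{l=1}^n\frac{\lambda_l}{\lambda_l+\lambda}\Big)^2\,\mathrm d\lambda .$$
The $l$-th summand has $L^2$ norm $\sqrt{\lambda_l}$, so $\Lambda(\Sigma)\le(\operatorname{tr}\Sigma^{1/2}/n)^2$. For a projection of rank $k$, both sides equal $(k/n)^2$. For $\lambda_l=l^{-2}$, the left side is smaller by a factor of order $\log n$ (Lemma A.3).

**Theorem 1.1.** *Fix $\varepsilon\in(0,1/10]$. For all $m$, $n$, $W$, $\Sigma$ and $b\ge1$, Algorithm 1 satisfies $\mathbb E\widehat W=W$ and*
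$$\mathbb E\,\mathrm{err}(\widehat W)\le C_\varepsilon\,4^{-b}\,\Lambda(\Sigma)\,\|W\|_F^2 .\tag{2}$$
*If $b$ and $\operatorname{tr}\Sigma/\|\Sigma\|$ both exceed a constant depending only on $\varepsilon$, then*
$$\mathbb E\,\mathrm{err}(\widehat W)\le\Big(\frac{\pi\sqrt3}{2}+C\varepsilon\Big)4^{-b}\,\Lambda(\Sigma)\,\|W\|_F^2 .\tag{3}$$
*Here $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. Given the eigenvalues of $\Sigma$, encoding takes $O_\varepsilon(n^3\log(2mn)+mn^2)$ operations in expectation.*

Taking $\varepsilon=1/10$ in (2) removes every logarithm from (1), even at one bit per weight. Our second result shows that this is impossible with a uniform grid, even if its scale and offset are chosen separately for each row.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Fix $b\ge1$ and let $H$ be the Sylvester matrix. For all sufficiently large $n$, there are a unit vector $w$ and a projection $\Sigma$ such that, with probability at least $1/2$ over $D$,*
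$$(\widehat w-w)^\top\Sigma(\widehat w-w)\ge c\,(\log n)\,4^{-b}\Lambda(\Sigma)$$
*for every $\widehat w$ such that the entries of $HD\widehat w$ lie in an arithmetic progression with $2^b$ terms.*

Section 4 also shows that the constant in (3) is optimal for our format. It further shows that idealized LDLQ, with no range restriction and any rotation and order chosen independently of $\Sigma$, cannot improve on $\Lambda(\Sigma)$ by more than a constant.

### 1.2 Related work

The closest guarantee is (1), and the same constrained algorithm underlies the GPTQ analysis in [Opt25]. The analysis of QuIP# [TCS+24] assumes a quantizer whose error covariance is bounded uniformly over all inputs, and it retains a logarithmic incoherence factor. Zhang, Zhang, Colbert and Saab [ZZCS25] bound the range needed by stochastic GPTQ, again with logarithmic factors. The GPTQ bounds in [BS26, ZS26] are for unbounded grids. Li [Li26] studies GPTQ under Haar rotations in the high-rate regime.

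Dithering in quantile space, unbiased reconstruction, and the use of Gaussian exponential moments to obtain $\pi\sqrt3/2$ all come from [FIK+26]. We give their codebook heavier tails and change its central offset. Lin, Mirrokni and Woodruff [LMW26] use pairwise independent dithers to bound inner product error. Their result gives a layer error of order $4^{-b}\|W\|_F^2\operatorname{tr}\Sigma/n$ without feedback. For a projection of rank $k$ this scales as $k/n$, while (2) scales as $(k/n)^2$.

Treating feedback as a martingale is familiar from [CCKD23, ZZCS25] and from online vector balancing [ALS21]. What we add is a feedback strength chosen according to the size of the current noise. The main terms in Lemma A.4 agree with one of Sollich's approximations to Gaussian process learning curves [Sol99]. The use of matrix convexity in that lemma resembles the analysis of randomly pivoted Cholesky [CETW25].

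## 2 Construction of DAFQuant: the layer error guarantee

The error is a sum over rows, so it suffices to treat one unit vector $w$. All rows may share the same randomness.

We first add $\varepsilon^2n^{-2}(\operatorname{tr}\Sigma)I$ to $\Sigma$. This can only increase the error and the ratio $\operatorname{tr}\Sigma/\|\Sigma\|$. It increases $\sqrt\Lambda$ by a factor of at most $1+\varepsilon$, because $x\mapsto x/(x+\lambda)$ is subadditive and $\Lambda\ge n^{-2}\operatorname{tr}\Sigma$. After rescaling, we may therefore assume that $\Sigma\succ0$ and $\operatorname{tr}\Sigma=1$. Put
$$z=\sqrt n\,HDw,\qquad M=HD\,\Sigma\,DH^\top,\qquad\|v\|_M^2=v^\top Mv .$$
A reconstruction $\widehat z$ of $z$ has layer error $\|\widehat z-z\|_M^2/n$.

**The scalar quantizer.** Let $B=2^b$ and $\delta=1/(B-1)$. Let $F$ be the distribution function with density
$$F'(x)=(1-\varepsilon)\frac{e^{-x^2/6}}{\sqrt{6\pi}}+\frac{\varepsilon}{\pi(1+x^2)},$$
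and set $g=(F^{-1})'$ and $\omega(x)=1/F'(x)^2$. For $U$ uniform on $(0,1)$, the grid $\mathcal G=\delta(U+\mathbb Z)\cap(0,1)$ has $B-1$ points. Let $V(y)=\frac12-\{y/\delta-U\}$, where the braces denote the fractional part. Define
$$\mathsf{quant}_U(x)=\delta\,g(\tfrac12)V(\tfrac12)+\delta\sum_{y\in\mathcal G}g(y)\big(\mathbf 1_{y\le F(x)}-\mathbf 1_{y\le1/2}\big).$$
Given $U$, this value is determined by the index $|\{y\in\mathcal G:y\le F(x)\}|\in\{0,\dots,B-1\}$.

**The feedback vectors.** Give the coordinates independent uniform times $t_j\in(0,1)$ and process them in decreasing order of time. About $nt_j$ coordinates remain when $j$ is rounded. For $\nu>0$, let
$$\rho(\nu)=\sum_l\lambda_l\min(1,l/\nu)^2 .$$
At damping strength $\alpha>0$, coordinate $i$ has penalty $a_i=\alpha\rho(nt_i)/n$. Define
$$p_j(\alpha)=\min_{\ell}\Big\{\|e_j+\ell\|_M^2+\sum_ia_i\,\ell(i)^2\Big\},\qquad h_j(\alpha)=\frac{n\,p_j(\alpha)}{\rho(nt_j)},\tag{4}$$
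where $\ell$ ranges over vectors supported on $\{i:t_i<t_j\}$. We call $p_j(\alpha)$ a pivot. The minimizers $\ell_j(\alpha)$ are the GPTQ feedback vectors for $M+\operatorname{diag}(a)$, and they can all be computed from one Cholesky factorization.

We use the levels $\alpha_k=\varepsilon^82^k$ for $k\ge0$. A superscript $k$ means evaluation at $\alpha_k$.

> **Algorithm 1: Dithered quantization with adaptive feedback**
>
> The signs $D$ and independent uniform offsets $U_1,\dots,U_n$ are shared. The encoder draws the times $t_j$ and computes each level of (4) when it is first needed.
>
> **Quantize**$(w)$
> 1. Set $x\leftarrow\sqrt n\,HDw$.
> 2. For each $j$, in decreasing order of $t_j$:
>    - Let $k_j$ be the least $k\ge0$ with $\delta\,\omega(x_j)\,(h_j^k+\alpha_k)\le\alpha_k^{7/6}$.
>    - Set $\widehat z_j\leftarrow\mathsf{quant}_{U_j}(x_j)$ and store its index.
>    - Set $\eta_j\leftarrow\widehat z_j-x_j$ and $x\leftarrow x+\eta_j\,\ell_j^{k_j}$.
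>
> **DeQuantize**
> 1. Recover each $\widehat z_j$ from its index and $U_j$.
> 2. Return $\widehat w=DH^\top\widehat z/\sqrt n$.

The level $k_j$ is finite because $p_j(\alpha)\le M_{jj}$ for every $\alpha$. The decoder does not need to know it.

## 3 Proof sketch of Theorem 1.1

This section outlines the argument, and Appendix A gives the complete proof. The input to the $i$-th quantizer is $x_i=z_i+f_i$, where $f_i=\sum_j\eta_j\ell_j^{k_j}(i)$. Hence
$$\widehat z-z=\sum_j\eta_j\big(e_j+\ell_j^{k_j}\big).$$
The quantizer is unbiased and $k_j$ is chosen before $U_j$ is used. The summands are therefore martingale differences, and
$$\frac1n\,\mathbb E\|\widehat z-z\|_M^2\le\frac1n\sum_j\mathbb E\big[\eta_j^2\,p_j^{k_j}\big].\tag{5}$$

The main estimate on the pivots is that every $L^r$ norm of $h_j(\alpha)$ is $O_r((1+\alpha)^{2/3})$, uniformly in $n$ and $\Sigma$. Since $\int\rho$ is of order $n^2\Lambda$, it remains to control the noise. We split (5) according to whether $k_j=0$.

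### 3.1 Higher levels

An identity for damped Cholesky factors, combined with the rule for $k_j$, bounds the quadratic variation of $f_i$ by $\delta\sum_k\alpha_k^{-5/6}h_i^k$. This bound holds whatever the earlier inputs were. The series converges in every $L^r$ because $2/3<5/6$, so $f_i$ is of order $\sqrt\delta$.

The Cauchy part of $F$ makes $\omega$ grow only polynomially, so $\omega(x_j)$ has bounded moments. Markov's inequality then shows that levels $k\ge1$ contribute $O_\varepsilon(\delta^8\Lambda)$.

### 3.2 Base level

For large $b$, the conditional variance of $\eta_j$ is close to $\delta^2\omega(z_j)/12$. As in [FIK+26], the subgaussianity of $z_j$ gives $\mathbb E\,\omega(z_j)/12\le\pi\sqrt3/2+O(\varepsilon)$.

For the pivots, let $\gamma(s)=\log\det(I+s\Sigma)$. A matrix differential inequality shows that about $\gamma(s)$ random draws of coordinates reduce the mean pivot to about $\gamma'(s)/n$ or less. Summing over the order gives $\int\gamma'(s)^2\,\mathrm ds$, which equals $n^2\Lambda$.

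## 4 Lower bounds

For Theorem 1.2, we take a flat vector supported on the first $k$ coordinates and let $\Sigma$ project onto them. The transform produces $k$ nearly Gaussian numbers, each repeated $n/k$ times, and the error depends only on the average reconstruction of each number. On a uniform grid these averages lie on a finer uniform grid. That grid must either miss the Gaussian tails or be too coarse in the center.

The next proposition states in what sense Theorem 1.1 is tight. Both results are proved in Appendix B.

**Proposition 4.1.** *Let $R$ be any random orthogonal matrix chosen independently of the instance.*

*(a) Fix a spectrum and a rounding order. Consider any linear feedback vectors $\ell_j$, supported on later coordinates, with uncorrelated mean-zero rounding errors of variance $\sigma^2$. The layer error is then $\frac{\sigma^2}n\sum_j\|e_j+\ell_j\|_{R\Sigma R^\top}^2$. For some $\Sigma$ with the given spectrum, its expectation is at least $\frac2{\pi^2}\sigma^2\Lambda(\Sigma)$, however the $\ell_j$ are chosen.*

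*(b) Let $\Sigma=I$, so that $\Lambda(\Sigma)=1$. Suppose each coordinate of $\sqrt n\,R\widehat w$ must lie in a possibly random codebook of size $2^b$ that is independent of $w$. Then the worst-case expected error over unit vectors $w$ is at least $(\pi\sqrt3/2-o(1))4^{-b}$, as $n\to\infty$ and then $b\to\infty$.*

## Limitations

The results are theoretical and assume exact real arithmetic. We have run no experiments and have not optimized $C_\varepsilon$. The codebooks are nonuniform and differ between columns, so decoding requires table lookups. Proposition 4.1(a) concerns linear feedback with a rotation and order that do not depend on $\Sigma$. It is not an information-theoretic bound, and schemes that allocate bits according to $\Sigma$ can do better than $\Lambda(\Sigma)$.

## A Full proof of Theorem 1.1

We keep the normalization of Section 2. Constants depend only on their subscripts and may change from line to line. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. Set
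$$K=n^2\Lambda(\Sigma),\qquad\gamma(s)=\log\det(I+s\Sigma),\qquad M_s=(M^{-1}+sI)^{-1}.$$
Then $\gamma'(s)=\operatorname{tr}M_s$, and $\gamma'(s)\le\gamma(s)/s$ by concavity. Substituting $s=1/\lambda$ gives $K=\int_0^\infty\gamma'(s)^2\,\mathrm ds$.

### A.1 Scalar estimate

**Lemma A.1.** *For every real $x$,*
$$\mathbb E_U\,\mathsf{quant}_U(x)=x,\qquad|\mathsf{quant}_U(x)-x|\le\delta\sqrt{\omega(x)}.$$
*Moreover, $v_B(x):=\delta^{-2}\,\mathbb E_U(\mathsf{quant}_U(x)-x)^2$ converges to $\omega(x)/12$ as $B\to\infty$, uniformly on compact sets.*

*Proof.* Put $y=F(x)$. The function $V$ has slope $-1/\delta$ and jumps by $1$ at each grid point. Also $\int_{1/2}^yg=x$. Integration by parts gives
$$\mathsf{quant}_U(x)-x=\delta g(\tfrac12)V(\tfrac12)+\delta\int_{1/2}^yg\,\mathrm dV=\delta\,g(y)V(y)-\delta\int_{1/2}^yVg' .$$
At each fixed point, $V$ is uniform on $[-\frac12,\frac12]$. This proves unbiasedness.

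The function $g$ increases as its argument moves away from $1/2$, and $g(y)=\sqrt{\omega(x)}$. Each of the last two terms is therefore at most $\delta g(y)/2$ in absolute value.

Finally, $V$ has an antiderivative bounded by $\delta/8$, and $g$ is smooth. A second integration by parts shows that $\int_{1/2}^yVg'=O(\delta)$, uniformly for $x$ in a compact set. Since $\mathbb EV(y)^2=1/12$, the limit follows. ∎

### A.2 Estimates for the signs and the spectrum

For $\theta\in(0,1/2]$ and $s\ge0$, define
$$Y_j(s)=\big(n(M_s)_{jj}-(1+\theta)\gamma'(s)\big)_+ .$$

**Lemma A.2.** *For every $j$ and $r\ge1$:*

1. $\|z_j\|_r\le C_r$, $\ \mathbb E\,\omega(z_j)\le6\sqrt3\,\pi/(1-\varepsilon)^2$, *and* $\|\omega(z_j)\|_{5/4}\le C$.
2. $\|Y_j(s)\|_r\le C_r\,\theta^{-1}\min\{1,1/s,\gamma'(s)\}$. *In particular,* $\|nM_{jj}\|_r\le C_r$.

*Proof.* The $j$-th row of $\sqrt n\,HD$ is a uniform sign vector $\xi$. Thus $z_j=\langle\xi,w\rangle$ satisfies $\mathbb Ee^{uz_j}\le e^{u^2/2}$ for all $u$. Following [FIK+26], take an independent standard Gaussian $G$. For $0\le a<1/2$,
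$$\mathbb Ee^{az_j^2}=\mathbb Ee^{\sqrt{2a}\,Gz_j}\le\mathbb Ee^{aG^2}=(1-2a)^{-1/2}.$$
Since $\omega(x)\le6\pi e^{x^2/3}/(1-\varepsilon)^2$, the choices $a=1/3$ and $a=5/12$ prove part 1.

For part 2, write $n(M_s)_{jj}=\xi^\top S\xi$ with $S=(\Sigma^{-1}+sI)^{-1}$. The Hanson–Wright inequality [RV13] states that, with probability at least $1-2e^{-u}$,
$$|\xi^\top S\xi-\operatorname{tr}S|\le C\big(\sqrt u\,\|S\|_F+u\|S\|\big).$$
As $\|S\|_F^2\le\|S\|\operatorname{tr}S$, the right side is at most $\theta\operatorname{tr}S+Cu\|S\|/\theta$. Integrate this tail bound and use $\|S\|\le\min\{1,1/s,\gamma'(s)\}$. The last claim is the case $s=0$. ∎

**Lemma A.3.** *The following hold for all $\nu,s>0$ and $L\ge1$.*

1. $\rho$ *is nonincreasing,* $\rho(\nu/L)\le L^2\rho(\nu)$, *and* $\min(1,\nu^{-2})\le\rho(\nu)\le1$.
2. $\gamma(s)\le2\nu+s\rho(\nu)$.
3. $\sum_ll\lambda_l\le K\le\frac{\pi^2}2\sum_ll\lambda_l$. *Also* $\int_0^\infty\rho\le2K$ *and* $K\ge1/\lambda_1$.

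*Proof.* Part 1 follows from the definition and $\sum_l\lambda_l=1$.

For part 2, use $\log(1+s\lambda_l)\le s\lambda_l$ when $l>\nu$. When $l\le\nu$, use
$$\log(1+s\lambda_l)\le2\log(\nu/l)+s\lambda_l(l/\nu)^2,$$
together with $\sum_{l\le\nu}\log(\nu/l)\le\int_0^\nu\log(\nu/x)\,\mathrm dx=\nu$.

For part 3, expand the square defining $K$. The $(i,l)$ term is at least $\min(\lambda_i,\lambda_l)$, so $K\ge\sum_l(2l-1)\lambda_l\ge\sum_ll\lambda_l$. For the upper bound, let $N(\lambda)=|\{l:\lambda_l>\lambda\}|$. Then $\int N^2=\sum_l(2l-1)\lambda_l$ and
$$\sum_l\frac{\lambda_l}{\lambda_l+\lambda}=\int_0^\infty\frac{N(\lambda u)}{(1+u)^2}\,\mathrm du .$$
Minkowski's inequality and $\int_0^\infty u^{-1/2}(1+u)^{-2}\,\mathrm du=\pi/2$ give $K\le\frac{\pi^2}4\int N^2$. The last two claims follow from $\int_0^\infty\rho=2\sum_ll\lambda_l$ and $\gamma'(s)\ge1/(1+s\lambda_1)$. ∎

### A.3 Compensation by a random set of coordinates

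For $a>0$ and a set $T$ of coordinates, let $P_T=(M^{-1}+a^{-1}I_T)^{-1}$, where $I_T$ is the coordinate projection onto $T$. By the Woodbury identity,
$$(P_T)_{jj}=\min_{\operatorname{supp}\ell\subseteq T}\big\{\|e_j+\ell\|_M^2+a\|\ell\|_2^2\big\}.\tag{6}$$
Call $T$ a *$q$-random set* if it contains each coordinate independently with probability $q$. Restricting to the event $j\notin T$ gives
$$\mathbb E_T(P_{T\setminus j})_{jj}\le\frac{\mathbb E_T(P_T)_{jj}}{1-q}.\tag{7}$$

**Lemma A.4.** *For each $\theta\in(0,1/2]$ there is a random variable $Z$, determined by $D$, with $\|Z\|_r\le C_{\theta,r}$ for all $r$ and with the following property. Let $T$ be a $q$-random set, where $q=1-e^{-u}\le1-\theta$. If $a,s>0$ satisfy*
$$nu\ge(1+\theta)^2\gamma(s)+\frac{2nas}{\theta^2}+Zs^{1/4},\tag{8}$$
*then $\mathbb E_TP_T\preceq e^\theta M_s$.*

*Proof.* Set $Z=6Z_0$, where
$$Z_0=1+\frac1{4\theta n}\sum_i\int_0^\infty\sigma^{3/4}\,Y_i(\sigma)^2\,\mathrm d\sigma .$$
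The function $\sigma^{3/4}\min(1,\sigma^{-2})$ is integrable, so Lemma A.2 and Minkowski's inequality bound the moments of $Z$. From now on, fix $D$.

*A differential inequality.* Write $\bar P(u)=\mathbb E_TP_T$. Let $v_i=P_{T\setminus i}\,e_i$, let $c_i$ be its $i$-th entry, and put $Q_i=v_iv_i^\top/(a+c_i)$. The Sherman–Morrison formula gives $P_{T\cup i}=P_{T\setminus i}-Q_i$. Differentiating the product measure and using $\mathrm dq/\mathrm du=1-q$, we get
$$\bar P'(u)=-(1-q)\sum_i\mathbb E_TQ_i .$$

Let $a'=a/\theta^2$ and $\Psi_i(P)=Pe_ie_i^\top P/(P_{ii}+a')$. If $i\notin T$, then $\Psi_i(P_T)\preceq Q_i$. If $i\in T$, then $P_Te_i=av_i/(a+c_i)$, so $\Psi_i(P_T)\preceq\theta^2Q_i$. The matrix $Q_i$ is independent of whether $i\in T$, and $\theta\le1-q$. Hence
$$\mathbb E_T\Psi_i(P_T)\preceq(1+\theta)(1-q)\,\mathbb E_TQ_i .$$
For each vector $y$, the function $y^\top\Psi_i(P)y=(y^\top Pe_i)^2/(P_{ii}+a')$ is convex in $P$. Jensen's inequality yields $\bar P'\preceq-(1+\theta)^{-1}\sum_i\Psi_i(\bar P)$, or equivalently
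$$(\bar P^{-1})'\succeq\frac1{1+\theta}\operatorname{diag}\Big(\frac1{\bar P_{ii}+a'}\Big).\tag{9}$$

*Comparison with $M_s$.* For $0<\sigma\le s$, define
$$A(\sigma)=(1+\theta)\gamma'(\sigma)+na'+Z_0\sigma^{-3/4},\qquad u(\sigma)=\frac{1+\theta}n\int_0^\sigma A .$$
Condition (8) implies $u(s)\le u$. By (9), the matrix $J(\sigma)=\bar P(u(\sigma))^{-1}$ satisfies
$$J'\succeq\operatorname{diag}\Big(\frac{A}{n\bar P_{ii}+na'}\Big).$$
Fix $\beta_0\in(0,1)$ and set
$$\kappa(\sigma)=\frac{\sigma^{3/4}}{4nZ_0}\sum_iY_i(\sigma)^2,\qquad\beta(\sigma)=\beta_0\exp\Big(-\int_0^\sigma\kappa\Big).$$
By the choice of $Z_0$, we have $\beta_0e^{-\theta}\le\beta\le1$.

Suppose that $J\succeq\beta M_\sigma^{-1}$ at some $\sigma$. Put $X_i=n(M_\sigma)_{ii}+na'$ and $y_i=(X_i-A)_+/X_i$. Then $n\bar P_{ii}+na'\le X_i/\beta$, so
$$J'\succeq\beta\operatorname{diag}(A/X_i)\succeq\beta\big(I-\operatorname{diag}(y)\big).$$
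Since $(Y-x)_+\le Y^2/(4x)$ for $x>0$,
$$\operatorname{tr}\big(M_\sigma\operatorname{diag}(y)\big)\le\frac1n\sum_i(X_i-A)_+=\frac1n\sum_i\big(Y_i(\sigma)-Z_0\sigma^{-3/4}\big)_+\le\kappa .$$
This implies $\operatorname{diag}(y)\preceq\kappa M_\sigma^{-1}$, and therefore
$$J'\succeq\beta I-\beta\kappa M_\sigma^{-1}=(\beta M_\sigma^{-1})' .$$

Thus $J-\beta M_\sigma^{-1}$ is nondecreasing as long as it is positive semidefinite. It is continuous and starts at $(1-\beta_0)M^{-1}\succ0$, so it stays positive definite on $[0,s]$. Letting $\beta_0\uparrow1$ gives $\bar P(u)\preceq\bar P(u(s))\preceq e^\theta M_s$. ∎

### A.4 Pivot estimates

When a coordinate $j$ is fixed, $\mathbb E_t$, $\mathbb P_t$ and $\|\cdot\|_{r,t}$ denote conditioning on $t_j=t$.

**Lemma A.5.** *For all $j$, $t\in(0,1)$, $\alpha>0$ and $r\ge1$, we have $\|h_j(\alpha)\|_{r,t}\le C_r(1+\alpha)^{2/3}$.*

*Proof.* By monotonicity, we may assume that $\alpha\ge1$ and that $r$ is an integer. Put $\nu=nt$. If $\nu\le1$, then $h_j(\alpha)\le nM_{jj}$ and Lemma A.2 applies. So assume $\nu>1$.

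Coordinates with times in $(t/2,t)$ have penalty at most $a=4\alpha\rho(\nu)/n$. Let $q=t/(2r)$. The union of $r$ independent $q$-random sets $T_1,\dots,T_r$ has inclusion probability at most $t/2$. After removing $j$, it can therefore be coupled to lie among these coordinates. By (4) and (6), $p_j(\alpha)\le(P_{T_l\setminus j})_{jj}$ for every $l$. Multiplying these $r$ inequalities and using (7), we obtain
$$\mathbb E_t\big[p_j(\alpha)^r\mid D\big]\le\big(2\,\mathbb E_T(P_T)_{jj}\big)^r .$$

We apply Lemma A.4 with $\theta=1/2$ and $s=\tau\nu/(\alpha\rho(\nu))$, where $\tau\in(0,1)$ will depend only on $r$. Lemma A.3(2), used at $\nu(\tau/\alpha)^{1/3}$, gives
$$\gamma(s)\le3\nu(\tau/\alpha)^{1/3},\qquad\text{and hence}\qquad\gamma'(s)\le3(\alpha/\tau)^{2/3}\rho(\nu).$$
Also $nas=4\tau\nu$ and $s\le\nu^3$. For small enough $\tau$, the first two terms on the right of (8) sum to at most $\nu/(4r)$. Since $nu\ge nq=\nu/(2r)$, condition (8) holds on the event $\mathcal E=\{Z\le\nu^{1/4}/(4r)\}$. Lemmas A.4 and A.2 now give
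$$\|np_j(\alpha)\mathbf 1_{\mathcal E}\|_{r,t}\le C\,\|n(M_s)_{jj}\|_r\le C_r\gamma'(s)\le C_r\alpha^{2/3}\rho(\nu).$$
On the complement, use $p_j(\alpha)\le M_{jj}$ and the moments of $Z$:
$$\|np_j(\alpha)\mathbf 1_{\mathcal E^c}\|_{r,t}\le\|nM_{jj}\|_{2r}\,\mathbb P(\mathcal E^c)^{1/(2r)}\le C_r\nu^{-2}\le C_r\rho(\nu).\qquad∎$$

**Lemma A.6.** *For every $j$, we have $n^2\,\mathbb E[\omega(z_j)p_j^0]\le(6\sqrt3\,\pi+C\varepsilon)K+C_\varepsilon$.*

*Proof.* Write $\rho_t=\rho(nt)$ and $\psi(t)=n\,\mathbb E_t[\omega(z_j)p_j^0]$. We must bound $n\int_0^1\psi$. Hölder's inequality and Lemmas A.2 and A.5 give
$$\psi(t)\le\rho_t\,\|\omega(z_j)\|_{5/4}\,\|h_j^0\|_{5,t}\le C\rho_t .$$
Since $\rho$ is nonincreasing, the range $t>1-\varepsilon$ contributes at most $C\varepsilon K$. The range $t<\nu_0/n$ contributes at most $C\nu_0$, where $\nu_0\ge1$ is a large constant depending only on $\varepsilon$.

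Now let $\nu_0/n\le t\le1-\varepsilon$. Put $q=(1-\varepsilon)t$ and $\nu=-n\log(1-q)$, so that $\nu\ge nt/2$. The coordinates with times in $(\varepsilon t,t)$ form a $q$-random set with $j$ removed. Their penalties are at most $a=\varepsilon^6\rho_t/n$. Define $s=\min(s_1,s_2)$ by
$$\gamma(s_1)=\frac{1-2\varepsilon}{(1+\varepsilon)^2}\,\nu,\qquad s_2=\frac{\nu}{\varepsilon^2\rho_t}.$$
Then $2nas/\varepsilon^2\le\varepsilon\nu$ and $s\le4\nu^3/\varepsilon^2$. So (8) holds with $\theta=\varepsilon$ on the event $\mathcal E=\{Z\le\varepsilon^{3/2}\nu^{1/4}/\sqrt2\}$. On this event, (6), (7) and Lemma A.4 give
$$n\,\mathbb E_t[p_j^0\mid D]\le\frac{e^\varepsilon}{1-q}\big((1+\varepsilon)\gamma'(s)+Y_j(s)\big).$$

There are three error terms to control.

- If $s=s_2$, then $\gamma'(s)\le\gamma(s_1)/s_2\le\varepsilon^2\rho_t$. So in all cases $\gamma'(s)\le\gamma'(s_1)+\varepsilon^2\rho_t$.
- Lemma A.3(2) gives $\nu/2\le\gamma(s_1)\le\nu/4+s_1\rho(\nu/8)$. Hence $1/s\le C\rho_t/\nu$, and Lemma A.2 gives $\|Y_j(s)\|_5\le C\rho_t/(\varepsilon\nu)$.
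- By Hölder's inequality with exponents $5/4$, $10$ and $10$, the event $\mathcal E^c$ contributes at most $C\rho_t\,\mathbb P(\mathcal E^c)^{1/10}$ to $\psi(t)$.

Since $1-q\ge\varepsilon$ and $\nu\ge\nu_0/2$, a large enough $\nu_0$ ensures that
$$\psi(t)\le(1+C\varepsilon)\,\mathbb E\,\omega(z_j)\,\frac{\gamma'(s_1)}{1-q}+C\varepsilon\rho_t .$$
Finally, change variables using
$$\frac{n\,\mathrm dt}{1-q}=\frac{\mathrm d\nu}{1-\varepsilon}=\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-2\varepsilon)}\,\gamma'(s_1)\,\mathrm ds_1 .$$
The claim follows from $\int\gamma'^2=K$, $\int\rho\le2K$ and Lemma A.2(1). ∎

### A.5 The feedback

**Lemma A.7.** *For all $j$, $t\in(0,1)$, $r\ge2$ and $k\ge0$,*
$$\|f_j\|_{r,t}\le C_{\varepsilon,r}\sqrt\delta,\qquad\|\omega(x_j)\|_{r,t}\le C_{\varepsilon,r},\qquad\mathbb P_t(k_j>k)\le C_\varepsilon\,\delta^{12}\alpha_k^{-2}.$$

*Proof.* Fix a level $k$, with penalties $a_i$, and let $N=M+\operatorname{diag}(a)$. By (4), the vector $e_i+\ell_i^k$ is $N$-orthogonal to every coordinate vector processed after $i$. These vectors therefore form an $N$-orthogonal basis, with squared norms $p_i^k+a_i$. Consequently,
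$$\sum_i\frac{(e_i+\ell_i^k)(e_i+\ell_i^k)^\top}{p_i^k+a_i}=N^{-1}\preceq\operatorname{diag}(a)^{-1}.$$
The $(j,j)$ entry gives
$$\sum_i\frac{\ell_i^k(j)^2}{p_i^k+a_i}\le\frac1{a_j}-\frac1{p_j^k+a_j}\le\frac{p_j^k}{a_j^2}.$$
Only indices with $t_i>t_j$ contribute, and for them $\rho(nt_i)\le\rho(nt_j)$. In normalized form, this says
$$\sum_i\frac{\ell_i^k(j)^2}{h_i^k+\alpha_k}\le\frac{h_j^k}{\alpha_k^2}.\tag{10}$$

If $k_i=k$, then Lemma A.1 and the rule in Algorithm 1 give
$$\eta_i^2\le\delta^2\omega(x_i)\le\frac{\delta\,\alpha_k^{7/6}}{h_i^k+\alpha_k}.$$
Grouping the indices by level and applying (10), we obtain
$$\sum_i\eta_i^2\,\ell_i^{k_i}(j)^2\le\delta\sum_{k\ge0}\alpha_k^{-5/6}h_j^k .\tag{11}$$

Condition on $D$ and all the times. By induction along the processing order, all the $x_i$, $k_i$ and $\eta_i$ are then bounded. Both $x_i$ and $k_i$ are determined before $U_i$ is used, so the terms $\eta_i\ell_i^{k_i}(j)$ are martingale differences. Burkholder's inequality [Bur73] states that $\mathbb E|\sum_id_i|^r\le C_r\,\mathbb E(\sum_id_i^2)^{r/2}$ for martingale differences $d_i$. Together with (11), Minkowski's inequality and Lemma A.5, it gives
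$$\|f_j\|_{r,t}^2\le C_r\,\delta\sum_{k\ge0}\alpha_k^{-5/6}(1+\alpha_k)^{2/3}\le C_{\varepsilon,r}\,\delta .$$

The second claim follows from $x_j=z_j+f_j$, $\delta\le1$ and $\omega(x)\le\pi^2(1+x^2)^2/\varepsilon^2$.

For the third, $k_j>k$ implies $\omega(x_j)(h_j^k+\alpha_k)>\alpha_k^{7/6}/\delta$. By Cauchy–Schwarz and Lemma A.5, the left side has $L^{12}$ norm at most $C_\varepsilon\alpha_k$. Markov's inequality finishes the proof. ∎

### A.6 Proof of Theorem 1.1

Given $D$ and the times, $\widehat z-z$ is a sum of martingale differences. It is integrable by Lemmas A.1 and A.7, so $\mathbb E\widehat w=w$. Orthogonality of the differences gives (5), which we rewrite as
$$\mathbb E\,\mathrm{err}\le\frac1{n^2}\sum_j\int_0^1\rho(nt)\,\mathbb E_t\big[\eta_j^2h_j^{k_j}\big]\,\mathrm dt .\tag{12}$$
The weights in (12) have total mass at most $2\Lambda$, by Lemma A.3(3).

By Cauchy–Schwarz and Lemmas A.5 and A.7, the higher levels contribute
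$$\mathbb E_t\big[\eta_j^2h_j^{k_j}\mathbf 1_{k_j\ge1}\big]\le\delta^2\sum_{k\ge1}\|\omega(x_j)h_j^k\|_{2,t}\,\mathbb P_t(k_j\ge k)^{1/2}\le C_\varepsilon\delta^8\sum_{k\ge1}\alpha_k^{-1/3}\le C_\varepsilon\delta^8 .$$
Averaging over $U_j$ at the base level, we conclude that
$$\mathbb E_t\big[\eta_j^2h_j^{k_j}\big]\le\delta^2\,\mathbb E_t\big[v_B(x_j)h_j^0\big]+C_\varepsilon\delta^8 .\tag{13}$$
Since $v_B\le\omega$, the right side is at most $C_\varepsilon\delta^2\le4C_\varepsilon4^{-b}$. This proves (2).

For (3), we claim that $\|v_B(x_j)-\omega(z_j)/12\|_{2,t}\to0$ as $B\to\infty$, uniformly in $n,\Sigma,w,j,t$. Fix $L>0$. On the event $\{|z_j|\le L,\ |f_j|\le\delta^{1/4}\}$, the difference tends to zero uniformly, by Lemma A.1 and the continuity of $\omega$. The complement has probability at most $L^{-2}+C_\varepsilon\sqrt\delta$, and the difference has $L^4$ norm at most $C_\varepsilon$. Letting $B\to\infty$ and then $L\to\infty$ proves the claim.

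Combining the claim with (12), (13) and Lemmas A.5 and A.6, we get, for all $b$ large enough in terms of $\varepsilon$,
$$\mathbb E\,\mathrm{err}\le\frac{\delta^2}{12n}\sum_j\mathbb E\big[\omega(z_j)p_j^0\big]+\varepsilon\delta^2\Lambda\le\delta^2\Big(\frac{\pi\sqrt3}2+C\varepsilon+\frac{C_\varepsilon}K\Big)\Lambda .$$
Now $K\ge1/\lambda_1=\operatorname{tr}\Sigma/\|\Sigma\|$ and $4^b\delta^2\to1$. This proves (3).

For the running time, Lemma A.7 gives $\mathbb P(k_j>k)\le C_\varepsilon4^{-k}$. The largest level used by any of the $mn$ entries therefore has expectation $O_\varepsilon(\log(2mn))$. Each level costs $O(n^3)$ operations, and each row costs $O_\varepsilon(n^2)$ in expectation. ∎

## B Analysis of the lower bounds

### B.1 Proof of Theorem 1.2

Let $p$ be the largest power of two not exceeding $n^{1/20}$. Put $k=n/p$ and $N=2^bp$. Let $\Sigma$ project onto the first $k$ coordinates, and let $w$ equal $k^{-1/2}$ on these coordinates and zero elsewhere. Then $4^{-b}\Lambda(\Sigma)=N^{-2}$.

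Since $H_n=H_p\otimes H_k$, the vector $z$ consists of $p$ copies of $y=H_k\xi$, where $\xi$ is a uniform sign vector. The matrix $M$ is the projection that averages over the copies. The error is therefore
$$\frac1k\sum_{i=1}^k(\bar z_i-y_i)^2,$$
where $\bar z_i$ is the average of the $p$ corresponding entries of $\sqrt n\,HD\widehat w$. All the $\bar z_i$ lie in one arithmetic progression $\mathcal A$ with at most $N$ terms.

We first show that the empirical distribution function $F_k$ of the $y_i$ is close to the Gaussian distribution function $\Phi$. For $i\ne i'$, the pair $(y_i,y_{i'})$ equals $(S+S',S-S')/\sqrt2$, where $S$ and $S'$ are independent normalized sums of $k/2$ signs. The event $\{y_i\le x,\ y_{i'}\le x\}$ has intervals as its sections in $S$ and in $S'$. Applying the Berry–Esseen theorem to each variable in turn shows that its probability is $\Phi(x)^2+O(k^{-1/2})$. Likewise $\mathbb P(y_i\le x)=\Phi(x)+O(k^{-1/2})$. Hence
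$$\mathbb E\big(F_k(x)-\Phi(x)\big)^2\le Ck^{-1/2}.$$
Apply Markov's inequality at the points $\Phi^{-1}(l/N^2)$ and use monotonicity. With probability at least $1-CN^6k^{-1/2}$, which exceeds $1/2$ for large $n$,
$$\sup_x|F_k(x)-\Phi(x)|\le2N^{-2}.$$
Assume this event, and put $L=\sqrt{\log N}$.

Suppose first that $\mathcal A$ has diameter at most $L$. Then it lies in $(-\infty,L/2]$ or in $[-L/2,\infty)$. A Gaussian tail beyond $L/2+1$ has mass $N^{-1/8-o(1)}$. So for large $n$, at least an $N^{-1/2}$ fraction of the $y_i$ are at distance at least $1$ from $\mathcal A$, and the error is at least $N^{-1/2}$.

Otherwise, the step of $\mathcal A$ is at least $\Delta=L/N$. The points within $\Delta/4$ of $\mathcal A$ form at most $N$ intervals of length $\Delta/2$, whose concentric doubles have disjoint interiors. The Gaussian density has bounded variation, so these intervals have total Gaussian mass at most $1/2+O(\Delta)$. Their empirical mass is at most $1/2+O(\Delta)+4/N\le3/4$. The error is therefore at least $\Delta^2/64$.

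In both cases the error is at least $(\log N)/(64N^2)$ for large $n$. Since $N\ge n^{1/20}$, the theorem follows. ∎

### B.2 Proof of Proposition 4.1

(a) Give $\Sigma$ Haar-distributed eigenvectors. Then the law of $M=R\Sigma R^\top$ is invariant under orthogonal conjugation. Suppose the set $T$ of coordinates rounded after $j$ has size $k$. The minimum of $\|e_j+\ell\|_M^2$ over $\ell$ supported on $T$ is the $j$-th diagonal entry of
$$M-M_{\cdot T}M_{TT}^{\dagger}M_{T\cdot}.$$
This matrix is positive semidefinite and differs from $M$ by a matrix of rank at most $k$. By Weyl's inequality, its trace is at least $\sum_{l>k}\lambda_l$. Its diagonal vanishes on $T$, and its other diagonal entries have equal expectations. Summing over $k$, the expected error under optimal feedback is at least
$$\frac{\sigma^2}{n}\sum_{k=0}^{n-1}\frac1{n-k}\sum_{l>k}\lambda_l\ \ge\ \frac{\sigma^2}{n^2}\sum_ll\lambda_l\ \ge\ \frac2{\pi^2}\,\sigma^2\Lambda(\Sigma).$$
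The last step is the upper bound on $K$ in Lemma A.3(3), whose proof applies to every positive semidefinite matrix. Some fixed choice of eigenvectors attains at least this average.

(b) Take $w$ uniform on the sphere. Conditional on $R$ and the codebooks, each coordinate of $\sqrt n\,Rw$ has the law of $\sqrt n\,w_1$. The average error is therefore at least the optimal $B$-level quantization error of this law.

The square root of that optimal error is $1$-Lipschitz in the Wasserstein-2 distance, and $\sqrt n\,w_1$ converges to a standard Gaussian in this distance. For the Gaussian density $\varphi$, the optimal error times $B^2$ converges to $\frac1{12}\big(\int\varphi^{1/3}\big)^3=\pi\sqrt3/2$ [GL00, Theorem 6.2]. ∎
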